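# A short proof of the multiple quantum Chernoff bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing between $r$ states of a finite-dimensional quantum system when $n$ copies are available. Nussbaum and Szkoła proved that the smallest pairwise quantum Chernoff bound is an attainable error exponent for pairwise linearly independent states, and that one third of it is always attainable. Li later obtained the full exponent for arbitrary states. We give a short proof of this general result, and hence of both earlier ones. The main step merges any family of binary tests into a single detector, at the cost of a factor $4$ in the error bound. This step does not involve the states. It uses only the triangle inequality and the unitary equivalence of two systems of vectors with the same Gram matrix.

## 1. Introduction

Suppose that $n$ independent observations are drawn from one of the distributions $P_1,\dots,P_r$ on a finite set. The maximum likelihood rule misses the true distribution only if some competitor defeats it in a likelihood ratio test. The error probability is therefore at most a sum of binary error probabilities. It follows that the smallest pairwise Chernoff bound is an attainable rate of exponential decay, and this rate is optimal (Salikhov [15]).

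In the quantum problem, the hypotheses form a set $\Sigma=\{\rho_1,\dots,\rho_r\}$ of density matrices. For $r=2$, the optimal exponent is the quantum Chernoff bound of Audenaert et al. [2] and Nussbaum and Szkoła [11]. For $r>2$, the classical argument breaks down, because tests for different pairs cannot in general be carried out jointly.

Nussbaum and Szkoła [12] showed that the exponent cannot exceed $\xi_{\mathrm{QCB}}(\Sigma)$, the minimum of the pairwise quantum Chernoff bounds, and that this value is attained for pure states. In [13] they proved attainability for pairwise linearly independent states, and reached $\frac13\xi_{\mathrm{QCB}}(\Sigma)$ in general. Audenaert and Mosonyi [3] raised the factor to $\frac12$, and Li [10] removed it. Two simpler proofs, with error bounds free of the dimension, have since been given by Cheng and Liu [6] and by Lee and Lami [8].

In this paper we show that the classical argument can be restored. Binary tests, compatible or not, can be merged into one detector whose error under each hypothesis is at most four times the sum of the corresponding binary errors. The proof takes a few lines of linear algebra. The binary estimate needed afterward is a direct computation, so attainability is obtained without quoting any result from quantum testing or matrix analysis.

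Section 2 fixes notation, states the result and compares the available proofs. Section 3 constructs the detector and gives the basic error bound, Lemma 1. Section 4 completes the proof. Section 5, which the proof does not use, treats commuting states and two other consequences of the construction.

## 2. Notation and preliminaries

A *state* on $\mathbb C^d$ is a positive semidefinite $d\times d$ matrix of trace one. We write $\mathbf 1$ for a unit matrix, $A^*$ for the adjoint of $A$, and $A\le B$ if $B-A$ is positive semidefinite. Throughout, $r\ge2$, and the indices $i,j$ range over $1,\dots,r$.

A *quantum detector* is a family $E=\{E_1,\dots,E_r\}$ of positive semidefinite matrices with sum $\mathbf 1$. In the state $\rho$, it selects hypothesis $i$ with probability $\operatorname{tr}[\rho E_i]$. A detector acting on $n$ copies has averaged error probability

$$
\mathrm{Err}_n(E)=\frac1r\sum_{i=1}^r\operatorname{tr}\bigl[\rho_i^{\otimes n}(\mathbf 1-E_i)\bigr].
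$$

The binary and the multiple *quantum Chernoff bounds* are

$$
\xi_{\mathrm{QCB}}(\rho_i,\rho_j)=-\log\inf_{0\le s\le1}\operatorname{tr}[\rho_i^{1-s}\rho_j^{s}],
\qquad
\xi_{\mathrm{QCB}}(\Sigma)=\min_{i<j}\xi_{\mathrm{QCB}}(\rho_i,\rho_j).
$$

We use the conventions $0^0=0$, $-\log0=\infty$ and $\exp(-\infty)=0$.

The following converse is known. As in [13], it serves only to identify the limit once attainability has been proved.

**Theorem 1** ([11, 12]). *For any set $\Sigma=\{\rho_1,\dots,\rho_r\}$ of states on $\mathbb C^d$ and any detectors $E_{(n)}$ on $n$ copies,*

$$
\limsup_{n\to\infty}-\frac1n\log\mathrm{Err}_n(E_{(n)})\le\xi_{\mathrm{QCB}}(\Sigma).
$$

The case $r=2$ is the main result of [11]. The general case follows by applying it to the binary tests $\{E_i,\mathbf 1-E_i\}$ between $\rho_i^{\otimes n}$ and $\rho_j^{\otimes n}$, since $E_i\le\mathbf 1-E_j$ for $i\ne j$.

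We prove the following attainability result.

**Theorem 2.** *Let $\Sigma=\{\rho_1,\dots,\rho_r\}$ be an arbitrary set of states on $\mathbb C^d$. There are detectors $E_{(n)}$ such that, for every $n\ge1$,*

$$
\mathrm{Err}_n(E_{(n)})\le2(r-1)\exp\bigl(-n\,\xi_{\mathrm{QCB}}(\Sigma)\bigr).\tag{2.1}
$$

*Consequently,*

$$
\lim_{n\to\infty}-\frac1n\log\mathrm{Err}_n(E_{(n)})=\xi_{\mathrm{QCB}}(\Sigma).\tag{2.2}
$$

This contains both main results of [13]. Theorem 2 there asserts (2.2) when the supports of any two of the states intersect only in $\{0\}$. Theorem 3 there asserts, for arbitrary states, a lower limit of at least $\frac13\xi_{\mathrm{QCB}}(\Sigma)$.

The general statement (2.2) is due to Li [10]. The bound (2.1) follows from [6, Theorem 3.1], and its constant is refined in [8, Theorem 4]. Our contribution is the proof, including the operator inequality of Lemma 1, which to our knowledge is new. Three comments relate it to earlier work.

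1. *Proofs by orthogonalization.* In [13], the eigenvectors of all the states are orthogonalized in order of decreasing eigenvalue. The error bound contains the reciprocal of the least eigenvalue of a Gram matrix. Controlling it requires either the support condition or a perturbation that costs the factor $\frac13$. Li [10] first removes parts of the eigenspaces to make them nearly orthogonal, and then bounds the resulting prefactor by counting types.

2. *The dimension-free proofs.* Cheng and Liu [6] sort the rank-one spectral projections of all the states and measure them in succession. They control the accumulated disturbance by Gao's quantum union bound [7, 14]. Lee and Lami [8] express the error of the pretty good measurement through the square root of a block Gram matrix. They estimate it by an inequality between the quantum Hellinger distance and the Bures $\chi^2$-divergence, which they prove using integral representations. In our proof, the role of these inequalities is played by the identity (3.3) and the bound $\|\mathbf 1-U\|\le2$ for a unitary $U$. The states enter only two at a time.

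3. *Origin of the ingredients.* Measuring in $\mathbb C^{(r+1)d}$ and compressing to $\mathbb C^d$ is a device from [13, Section 6]. Adding the same auxiliary vectors to two families, so that their Gram matrices agree, is the "catalyst" technique of quantum query complexity; see Belovs and Yolcu [4] and, for a recent use, [5, Lemma 3.9]. A related Gram matrix argument for pure state discrimination appears in [1, Section 3.4]. The splitting of an overlap by a binary test occurs in the proof of [8, Proposition 3]. The sum in (4.3) below comes from [11] and also appears in the bounds of [6, 10]. Spectral truncations like (4.2) were used by Li [9].

## 3. The detection algorithm

Consider first the classical case, with a nonrandomized test given for each pair of hypotheses. Let $t_{ji}$ be the indicator that $j$ defeats $i$, so that $t_{ij}+t_{ji}=1$. At most one hypothesis is undefeated. Select it if it exists, and decide arbitrarily otherwise. The indicator of rejecting $i$ is then at most $\sum_{j\ne i}t_{ji}$.

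In the quantum case, we start from any $d\times d$ matrices $T_{ij}$, $i\ne j$, satisfying

$$
T_{ij}+T_{ji}^*=\mathbf 1.\tag{3.1}
$$

Binary detectors $\{T_{ij},T_{ji}\}$ are an example, but we do not require the matrices to be self-adjoint.

Write $\mathbb C^{(r+1)d}=S_0\oplus S_1\oplus\dots\oplus S_r$ as an orthogonal sum of copies of $\mathbb C^d$. Let $F_0,\dots,F_r$ be the canonical isometries of $\mathbb C^d$ onto the summands. Let $\Pi_1$ be the orthogonal projection onto $S_0\oplus S_1$, and let $\Pi_i$ be that onto $S_i$ for $i\ge2$. The detector places the system in $S_0$, applies a unitary, and measures $\{\Pi_1,\dots,\Pi_r\}$.

**Algorithm 1** (Merging pairwise tests).

(i) For each $i$, set $L_i=\sum_{j\ne i}F_jT_{ji}$, where $1\le j\le r$.

(ii) Choose a unitary $U$ on $\mathbb C^{(r+1)d}$ such that $U(F_0+L_i)=F_i+L_i$ for all $i$.

(iii) Set $V=UF_0$ and $E_i=V^*\Pi_iV$.

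**Lemma 1.** *Under (3.1), the unitary in step (ii) exists, and Algorithm 1 yields a detector with*

$$
\mathbf 1-E_i\le4\sum_{j\ne i}T_{ji}^*T_{ji},\qquad i=1,\dots,r.\tag{3.2}
$$

*Proof.* We have $F_0^*L_i=F_i^*L_i=0$, and $F_i^*L_j+L_i^*F_j=T_{ij}+T_{ji}^*=\mathbf 1$ for $i\ne j$. Hence, both for $i=j$ and for $i\neq j$,

$$
(F_0+L_i)^*(F_0+L_j)=\mathbf 1+L_i^*L_j=(F_i+L_i)^*(F_j+L_j).\tag{3.3}
$$

Thus the block rows $A=(F_0+L_1,\dots,F_0+L_r)$ and $B=(F_1+L_1,\dots,F_r+L_r)$ satisfy $A^*A=B^*B$. The map $Ay\mapsto By$ is therefore a well-defined isometry between their ranges, and it extends to a unitary $U$ as required.

Since $V^*V=\mathbf 1$ and $\sum_i\Pi_i=\mathbf 1$, the $E_i$ form a detector. By step (ii), $V=F_i+(\mathbf 1-U)L_i$. As $(\mathbf 1-\Pi_i)F_i=0$, every $x\in\mathbb C^d$ satisfies

$$
\langle x|(\mathbf 1-E_i)x\rangle
=\|(\mathbf 1-\Pi_i)Vx\|^2
\le\|(\mathbf 1-U)L_ix\|^2
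\le4\|L_ix\|^2
=4\sum_{j\ne i}\|T_{ji}x\|^2 .
$$

This is (3.2). ∎

## 4. The optimal rate in the general case

It remains to choose the $T_{ij}$. We imitate the likelihood ratio test by comparing eigenvalues.

**Lemma 2.** *For each pair $i<j$, there are matrices $T_{ij},T_{ji}$ satisfying (3.1) and*

$$
\operatorname{tr}[\rho_iT_{ji}^*T_{ji}]+\operatorname{tr}[\rho_jT_{ij}^*T_{ij}]
\le\inf_{0\le s\le1}\operatorname{tr}[\rho_i^{1-s}\rho_j^s].\tag{4.1}
$$

*Proof.* Let $\rho_i=\sum_k\lambda_kP_k$ and $\rho_j=\sum_l\mu_lQ_l$ be the spectral decompositions. Zero eigenvalues are included, so that $\sum_kP_k=\sum_lQ_l=\mathbf 1$. Define

$$
T_{ij}=\sum_{k,l:\ \lambda_k\ge\mu_l}P_kQ_l,
\qquad
T_{ji}=\sum_{k,l:\ \lambda_k<\mu_l}Q_lP_k.\tag{4.2}
$$

Then $T_{ij}+T_{ji}^*=\sum_{k,l}P_kQ_l=\mathbf 1$, and taking adjoints gives (3.1) with $i$ and $j$ interchanged.

Now expand $\operatorname{tr}[T_{ji}\rho_iT_{ji}^*]$. The term $\operatorname{tr}[Q_lP_k\rho_iP_{k'}Q_{l'}]$ equals $\lambda_k\operatorname{tr}[P_kQ_l]$ if $(k,l)=(k',l')$, and it vanishes otherwise. Treating $\operatorname{tr}[T_{ij}\rho_jT_{ij}^*]$ in the same way, we find that the left side of (4.1) equals

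$$
\sum_{\lambda_k<\mu_l}\lambda_k\operatorname{tr}[P_kQ_l]
+\sum_{\lambda_k\ge\mu_l}\mu_l\operatorname{tr}[P_kQ_l]
=\sum_{k,l}\min(\lambda_k,\mu_l)\operatorname{tr}[P_kQ_l].\tag{4.3}
$$

Here $\operatorname{tr}[P_kQ_l]\ge0$, and $\min(\lambda_k,\mu_l)\le\lambda_k^{1-s}\mu_l^s$ for every $s\in[0,1]$. So (4.3) is at most $\operatorname{tr}[\rho_i^{1-s}\rho_j^s]$. ∎

*Proof of Theorem 2.* Apply Lemma 2 to the states $\rho_1^{\otimes n},\dots,\rho_r^{\otimes n}$ on $\mathbb C^{d^n}$. Let $E_{(n)}$ be the detector that Algorithm 1 builds from the resulting matrices. By (3.2) and (4.1),

$$
\begin{aligned}
\mathrm{Err}_n(E_{(n)})
&\le\frac4r\sum_{i<j}\Bigl(\operatorname{tr}[\rho_i^{\otimes n}T_{ji}^*T_{ji}]+\operatorname{tr}[\rho_j^{\otimes n}T_{ij}^*T_{ij}]\Bigr)\\
&\le\frac4r\sum_{i<j}\ \inf_{0\le s\le1}\bigl(\operatorname{tr}[\rho_i^{1-s}\rho_j^s]\bigr)^n,
\end{aligned}
$$

because matrix powers and traces factor over tensor products. The last sum has $r(r-1)/2$ terms, each at most $\exp(-n\,\xi_{\mathrm{QCB}}(\Sigma))$. This proves (2.1), and hence

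$$
\liminf_{n\to\infty}-\frac1n\log\mathrm{Err}_n(E_{(n)})\ge\xi_{\mathrm{QCB}}(\Sigma).
$$

Together with Theorem 1, this gives (2.2). ∎

## 5. Commuting states and further consequences

The decision rule of [13] extends maximum likelihood and can be computed explicitly. We check that ours has both properties, and then apply Lemma 1 to optimal binary tests.

*Commuting states.* Suppose that the $\rho_i$ commute, and choose the $T_{ij}$ by (4.2). Let $v$ belong to a common orthonormal eigenbasis, with $\rho_iv=a_iv$. Let $m$ be the smallest index for which $a_m=\max_ia_i$. Then $T_{jm}v=0$ for all $j\ne m$, so (3.2) gives $\langle v|(\mathbf 1-E_m)v\rangle=0$. By positivity, $E_mv=v$ and $E_jv=0$ for $j\ne m$. The detector is thus the maximum likelihood rule, with ties resolved in favor of the smallest index.

*Computing the detector.* Put $K_i=F_i^*V$. Then $E_i=K_i^*K_i$ for $i\ge2$, and $E_1=\mathbf 1-\sum_{i\ge2}E_i$. Step (ii) gives $(F_i+L_i)^*V=(F_0+L_i)^*F_0=\mathbf 1$, that is,

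$$
K_i+\sum_{j\ne i}T_{ji}^*K_j=\mathbf 1,\qquad i=1,\dots,r.\tag{5.1}
$$

Let $M$ be the block coefficient matrix of this system. By (3.1), $M+M^*=\mathbf 1+J$, where $J\ge0$ is the block matrix with every block equal to $\mathbf 1$. Hence $M$ is invertible. The detector therefore does not depend on the choice of $U$, and it is obtained by solving the linear system (5.1).

*Binary error probabilities.* Let $p_1,\dots,p_r$ be any prior. For $i<j$, let $T_{ij}$ project onto the span of the eigenvectors of $p_i\rho_i-p_j\rho_j$ with positive eigenvalue, and set $T_{ji}=\mathbf 1-T_{ij}$. This is the Holevo–Helstrom test, whose weighted error is

$$
e_{ij}=\min_{0\le T\le\mathbf 1}\bigl(p_i\operatorname{tr}[\rho_i(\mathbf 1-T)]+p_j\operatorname{tr}[\rho_jT]\bigr).
$$

Since these $T_{ij}$ are orthogonal projections, Lemma 1 gives

$$
\sum_ip_i\operatorname{tr}[\rho_i(\mathbf 1-E_i)]\le4\sum_{i<j}e_{ij}.
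$$

A bound of this form for the optimal error was conjectured in [3]. It was proved with constant $8$ in [6], and with constant $4$ in [8], where it is shown to hold for the pretty good measurement. By [8, Theorem 1], no smaller constant is valid for all $r$ and $d$, whatever the detector. The constant $4$ in Lemma 1 is therefore optimal.
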